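# The approximability of multi-level bottleneck assignment under a rest-time rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-level bottleneck assignment problem when one shift may follow another exactly if a minimum rest time separates them. If every duty has at most $r$ shifts of positive weight, we give an $\frac{r+1}{2}$-approximation algorithm. Unless $P=NP$, this ratio is best possible for every fixed $r\ge2$ and every fixed number $m\ge 2r-1$ of levels. If all levels may carry weight, the best ratio lies between $\frac{m+1}{3}$ and $\lceil m/2\rceil$, again unless $P=NP$. For three levels whose edge sets are disjoint unions of complete bipartite graphs, the best ratio is $\frac32$ under the same assumption.

*Keywords:* Bottleneck problem; Driver rostering; Chain graph; Approximation threshold

## 1. Introduction

An instance of the multi-level bottleneck assignment problem (MBA) has *levels* $V_1,\dots,V_m$ of $n$ nodes each, a nonnegative integer weight $w(v)$ on every node, and edge sets $E_i\subseteq V_i\times V_{i+1}$. A *duty* is a path $(v_1,\dots,v_m)$ with $v_i\in V_i$, and its cost is its total weight. A *solution* partitions the nodes into $n$ duties; equivalently, it selects a perfect matching in each $E_i$. The cost of a solution is that of its most expensive duty, and $OPT$ is the smallest possible cost. We assume throughout that a solution exists, which is easy to test. MBA3 is the case $m=3$.

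Carraresi and Gallo [1] posed the problem for rostering bus drivers: levels are days and nodes are shifts. This application suggests two special kinds of edge sets.

- In a *rest-time instance*, each shift has a start time and a finish time. A pair $(u,v)\in V_i\times V_{i+1}$ is an edge exactly if $v$ starts at least a prescribed time after $u$ finishes. Weights are given separately and need not be durations.
- In a *depot instance*, $(u,v)$ is an edge exactly if $v$ starts at the depot where $u$ finishes. Thus each $E_i$ is a disjoint union of complete bipartite graphs.

Both classes contain the instances with complete edge sets. We ask how far the guarantees known for complete edge sets extend to them.

*Related work*

Dokka, Kouvela and Spieksma [3] showed that approximability depends on whether the edge sets are complete. If all are complete and $m\ge3$ is fixed, MBA is strongly NP-hard but has a PTAS. For MBA3 with one complete edge set, their heuristic AB has ratio $\frac32$. For MBA3 with arbitrary edge sets, ratio 2 is achievable, and is best possible unless $P=NP$. Dokka and Goerigk [2] extended this lower bound to $\lfloor m/3\rfloor+1$ for arbitrary edge sets.

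Both inapproximability proofs show that it is hard to recognize instances with $OPT=1$. For our two classes this is easy (Theorem 3), so those reductions do not carry over. To our knowledge, the only lower bound known for either class is the strong NP-hardness inherited from the complete case.

Rest-time instances can also be viewed as instances of decomposing an integral flow into paths while minimizing the longest path. Pieńkosz and Kołtyś [7] proved that problem strongly NP-hard and analysed two algorithms for it.

*Our results*

All lower bounds below assume $P\ne NP$.

- Rest-time instances in which every duty has at most $r$ nodes of positive weight admit an $\frac{r+1}{2}$-approximation (Section 3.1). For fixed $r\ge2$ and $m\ge2r-1$ no smaller ratio is possible, even with weights in $\{0,1,2\}$ (Section 3.2).
- For each fixed $m\ge3$, rest-time instances admit no ratio below $\frac{m+1}{3}$ (Section 4). This is within $\frac23$ of the bound in [2] for arbitrary edge sets, and it is optimal up to a factor $\frac32$.
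- For depot instances of MBA3, the ratio $\frac32$ is achievable and best possible (Section 5).

In particular, the PTAS of [3] extends to neither class.

## 2. The structure of rest-time instances

A *timeline* is a sequence of distinct nodes, each marked as an *arrival* or a *departure*. It represents the bipartite graph in which every arrival is adjacent to all later departures. Such graphs are known as chain graphs.

In a rest-time instance, each $E_i$ is a timeline: a node of $V_i$ arrives when its rest ends, and a node of $V_{i+1}$ departs when it starts. Arrivals come first in case of ties. Conversely, any choice of timelines can be realized by suitable times, because the start times in $V_i$ affect only $E_{i-1}$ and the finish times affect only $E_i$.

**Lemma 1.** *Take disjoint timelines, each having a perfect matching. Their concatenation has the same perfect matchings as their disjoint union.*

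**Proof.** In the concatenation, the departures of the first timeline are adjacent only to its own arrivals. Their numbers are equal, so every perfect matching pairs these nodes among themselves. Delete them and repeat. □

We may therefore use disjoint unions of timelines when constructing rest-time instances. A complete bipartite graph is a timeline, so every depot instance is equivalent to a rest-time instance.

The next lemma uses the standard time-space network. Its proof follows Nash-Williams' argument for routing two commodities in an Eulerian digraph (see [6, Chapter 19]).

**Lemma 2.** *Given a rest-time instance and a set $H$ of nodes, one can find in polynomial time a solution with at most one node of $H$ in each duty, or decide that none exists.*

**Proof.** Build a digraph $N$ with a source $s$, a sink $t$, and a vertex for each position of each timeline. Each node $v$ gives an arc $a_v$ from its position as a departure to its position as an arrival. The tail is $s$ if $v\in V_1$, and the head is $t$ if $v\in V_m$. From each position of a timeline to the next, add $d$ parallel arcs, where $d$ is the number of arrivals minus the number of departures so far. Feasibility gives $d\ge0$.

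The digraph $N$ is acyclic, and indegree equals outdegree at all vertices other than $s$ and $t$. Every $s$–$t$ path describes a duty, so a partition of the arcs into $s$–$t$ paths gives a solution. Conversely, in any solution exactly $d$ duties pass between two consecutive positions joined by $d$ arcs. Hence every solution gives such a partition.

Redirect the arcs $a_v$ with $v\in H$ into a new sink $t'$. By a maximum flow computation, look for $|H|$ arc-disjoint $s$–$t'$ paths. If the required solution exists, initial parts of its duties provide these paths.

Suppose that the paths are found, and restore the redirected arcs. Each arc $a_v$ with $v\in H$ is now the last arc of one path. Extend the paths, one at a time, along unused arcs. When a path ends at a vertex other than $t$, more entering than leaving arcs have been used there, so the path can continue. By acyclicity it reaches $t$. The remaining arcs are balanced at every vertex other than $s$ and $t$, so they split into $s$–$t$ paths. This gives the required solution. □

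## 3. The approximability of rest-time MBA

In this section, $r\ge1$ bounds the number of nodes of positive weight in any duty. For example, $r$ may be the number of levels that carry weight. Let $W$ be the largest weight.

### 3.1. The separation heuristic

Heuristic AB in [3] exploits the fact that nodes of weight above $OPT/2$ lie in different duties of an optimal solution. Lemma 2 lets us enforce this on all levels at once.

For each value $\theta$ that is zero or a weight of the instance, the *separation heuristic* applies Lemma 2 to $H_\theta=\{v:w(v)>\theta\}$. It returns the solution for the smallest successful $\theta$.

**Theorem 3.** *On rest-time instances, the separation heuristic runs in polynomial time and returns a solution of cost at most*
$$W+(r-1)\lfloor OPT/2\rfloor\ \le\ \frac{r+1}{2}\,OPT .$$
*In particular, it is optimal whenever $OPT\le1$.*

**Proof.** There are at most $mn+1$ candidates for $\theta$. Let $\theta^*$ be the largest one not exceeding $OPT/2$. Every node in $H_{\theta^*}$ has weight above $OPT/2$, so an optimal solution shows that $\theta^*$ is successful. Thus each returned duty has at most one node of weight above $\lfloor OPT/2\rfloor$. It has at most $r$ nodes of positive weight, and $W\le OPT$. □

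### 3.2. An inapproximability result

We reduce from 3SAT. Let $\varphi$ be a formula with three literals per clause, and let $|\varphi|$ be its number of variables plus its number of clauses. Fix a target cost $T\in\{2,3\}$. We use $T=2$ here and $T=3$ in Section 4.

As in [2], we enlarge a gap in stages by copying gadgets. As in the reduction of Even, Itai and Shamir [5], a path that represents a truth value obstructs paths that represent clauses. Here, however, a duty has no prescribed destination and may leave its intended route. We arrange that doing so also enlarges the gap.

A *block* is an MBA instance in which each edge set is a disjoint union of timelines that have perfect matchings. Some nodes of its last level are designated as *ports*, and each port has a colour in $\{1,2,3\}$. Given a solution, the *load* of a port is the cost of the duty ending there.

**Definition 4.** Let $b\le a\le T$. A block has *type* $(a,b,k)$ if the following conditions hold.

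- **(Y)** If $\varphi$ is satisfiable, then for each colour $\gamma$ there is a solution of cost at most $T$ in which ports of colour $\gamma$ have load at most $a$, and all other ports have load at most $b$. We say that this solution *selects* $\gamma$.
- **(N)** If $\varphi$ is unsatisfiable, then in every solution some port has load at least $k$.

A block of type $(a,b,k)$ also has type $(a,b',k)$ for $b\le b'\le a$. A single node of weight 1, declared a port of any colour, is a block $G_1$ of type $(1,1,1)$.

When appending a level to one or more blocks, we use three conventions.

- A *fresh node* is the last node of a new, isolated path of zero-weight nodes through the existing levels.
- Every node of an old block's last level that is not a port gets a private successor of weight 0. This successor is not a port.
- A *triple* consists of three ports in the new level, one of each colour. Old ports cease to be ports.

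**Lemma 5.** *Let $G$ have type $(a,b,k)$.*

1. *If $a<T$, adding 1 to the weight of every port gives a block $G^+$ of type $(a+1,b+1,k+1)$.*
2. *Appending one zero-weight level gives a block $F(G)$ of type $(a,0,k)$, with at most three times as many nodes per level.*

**Proof.** Part 1 is immediate. For part 2, join each old port and two fresh nodes completely to their own triple of weight 0. To select $\gamma$, take any solution given by (Y) and match every old port to the new port of colour $\gamma$ in its triple. Condition (N) is inherited, since every old port must be matched to a new port. □

The next lemma is the main step.

**Lemma 6.** *Let $A$ have type $(T,T-1,k+1)$ and let $B$ have type $(T-1,T-2,k)$. Suppose that both have $h$ levels and at most $n$ nodes per level. One can construct in polynomial time a block $M(A,B)$ of type $(T-1,1,k+1)$, with $h+1$ levels and at most $6|\varphi|n^4$ nodes per level. Its first $h$ levels consist of copies of $A$ and $B$ and of zero-weight paths. Its last level has weights in $\{0,1\}$.*

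**Proof.** *Construction.* For each variable $x$, take a copy $A_x$ of $A$. Its ports of colour 1 *represent* the literal $x$, and its other ports represent $\bar x$.

For each clause $C=(\ell_1\vee\ell_2\vee\ell_3)$ and each sequence $\tau=(p_1,p_2,p_3)$ of ports such that $p_j$ represents $\ell_j$, take a copy $B_{C,\tau}$ of $B$. Its ports of colour $j$ are *attached* to $p_j$. Thus every port of a copy of $B$ is attached to exactly one port of a copy of $A$.

Now append a level. For each port $p$ of a copy of $A$, let $q_1,\dots,q_d$ be the ports attached to it, where $d\ge0$. Form the timeline
$$
p\ \ [\,f\,f\,f\ Z_0\,]\ \ [\,q_1\,f\,f\ U_1\,]\ [\,f\,f\,f\ Z_1\,]\ \cdots\ [\,q_d\,f\,f\ U_d\,]\ [\,f\,f\,f\ Z_d\,]\ \ e_p .
$$
Each $f$ is a different fresh node. The arrivals are $p$, the $q_i$ and the fresh nodes. The departures are:

- the triples $U_i$, whose nodes have weight 1;
- the triples $Z_i$, whose nodes have weight 0;
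- the node $e_p$, which has weight 0 and is not a port.

Call each bracketed part a *station*. It has three arrivals followed by three departures. Matching $p$ to $e_p$ and each station within itself gives a perfect matching. Conversely:

$(*)$ *If a perfect matching joins $p$ to $e_p$, then it matches each station of this timeline within itself.*

This is Lemma 1, applied to the stations.

There are at most $|\varphi|n^3$ copies, and each of their ports gives rise to at most five fresh nodes. The size bound follows.

*Condition (Y).* Fix a satisfying assignment and a colour $\gamma$. In $A_x$, select colour 1 if $x$ is false and colour 2 otherwise. Then every port representing a true literal has load at most $T-1$.

In $B_{C,\tau}$, select a colour $j$ for which $\ell_j$ is true. All its ports then have load at most $T-1$. Those attached to a port representing a false literal have load at most $T-2$.

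It remains to match the timeline of each $p$.

- Suppose that $p$ represents a false literal. Match $p$ to $e_p$, and match each $q_i$ to the node of colour $\gamma$ in $U_i$. Match the fresh nodes within their stations. The duty through $p$ costs at most $T$. The duty through $q_i$ costs at most $(T-2)+1$.
- Suppose that $p$ represents a true literal. Match $p$ to the node of colour $\gamma$ in $Z_0$, and each $q_i$ to the node of colour $\gamma$ in $Z_i$. These duties cost at most $T-1$. In each station, match two fresh nodes to the two departures whose colour is not $\gamma$. One fresh node remains in the station of $Z_i$, for $0\le i\le d$. Match it to the node of colour $\gamma$ in $U_{i+1}$, or to $e_p$ if $i=d$.

Every duty through a fresh node costs at most $1\le T-1$, and all new ports of colours other than $\gamma$ receive fresh nodes. Duties ending at private successors still cost at most $T$. This proves (Y).

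*Condition (N).* Suppose that $\varphi$ is unsatisfiable, and take any solution. It restricts to a solution of each copy. For each variable $x$, choose a port $p_x$ of $A_x$ with load at least $k+1$.

If some $p_x$ is not matched to $e_{p_x}$, then it is matched to a new port. That port has load at least $k+1$, as required.

Otherwise, assign each variable $x$ so that the literal represented by $p_x$ is false. Some clause $C$ is false under this assignment. Each of its literals is therefore represented by a chosen port. Let $\tau$ be the sequence of these three ports.

The copy $B_{C,\tau}$ has a port $q$ of load at least $k$, and $q$ is attached to some $p_x$. By $(*)$, $q$ is matched within its station, hence to a port of weight 1. That port has load at least $k+1$. □

**Theorem 7.** *Fix $r\ge2$ and $m\ge2r-1$. Consider rest-time instances with $m$ levels, weights in $\{0,1,2\}$, and positive weights on at most $r$ levels. It is NP-hard to distinguish $OPT\le2$ from $OPT\ge r+1$. Hence, unless $P=NP$, no polynomial-time algorithm has a ratio below $\frac{r+1}{2}$ on these instances.*

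**Proof.** Let $T=2$. Suppose that $G_k$ has type $(1,1,k)$ and $2k-1$ levels, as is the case for $k=1$. By Lemma 5, $F(G_k^+)$ has type $(2,0,k+1)$, and hence type $(2,1,k+1)$. Also, $F(G_k)$ has type $(1,0,k)$. By Lemma 6,
$$G_{k+1}=M\bigl(F(G_k^+),\,F(G_k)\bigr)$$
has type $(1,1,k+1)$ and $2k+1$ levels.

The block $G_r^+$ has type $(2,2,r+1)$. Its optimum is thus at most 2 if $\varphi$ is satisfiable, and at least $r+1$ otherwise. Its even levels are created by $F$ or belong to zero-weight paths, and their weights are never increased. Every node starts with weight 0 or 1, which is increased at most once.

For fixed $r$, the construction takes polynomial time. Extend every last-level node by a private zero-weight path to reach $m$ levels, and apply Lemma 1 to each edge set. □

## 4. Rest-time MBA with weights on all levels

The argument behind the 2-approximation in [3] gives ratio $\lceil m/2\rceil$ for any edge sets. Choose perfect matchings in $E_1,E_3,\dots$ that minimize the largest weight of a matched pair, and choose the other perfect matchings arbitrarily. Each duty then splits into $\lceil m/2\rceil$ parts of weight at most $OPT$.

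Theorem 7 gives a lower bound of about $m/4$, because each stage uses two levels. With target cost 3, one level per stage is enough.

**Theorem 8.** *Fix $m\ge3$. For rest-time instances with $m$ levels and weights in $\{0,1,2\}$, it is NP-hard to distinguish $OPT\le3$ from $OPT\ge m+1$. Hence, unless $P=NP$, no polynomial-time algorithm has a ratio below $\frac{m+1}{3}$ on these instances.*

**Proof.** Let $T=3$. The block $L_2=F(G_1)^+$ has two levels and type $(2,1,2)$. Suppose that $L_k$ has $k$ levels and type $(2,1,k)$. Then $L_k^+$ has type $(3,2,k+1)$. By Lemma 6,
$$L_{k+1}=M(L_k^+,L_k)$$
has $k+1$ levels and type $(2,1,k+1)$.

Thus $L_m^+$ has type $(3,2,m+1)$, which gives the gap. The ports of every $L_k$ have weight at most 1, so no weight exceeds 2. The construction is polynomial for fixed $m$, and Lemma 1 turns it into a rest-time instance. □

When $W\le2$ and $OPT\le3$, Theorem 3 with $r=m$ gives a solution of cost at most $m+1$. Theorem 8 shows that this guarantee cannot be lowered even by one unit, unless $P=NP$.

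For unrestricted weights we have not determined the exact ratio as a function of $m$. Unless $P=NP$, it lies between $\max\{\frac32,\frac{m+1}{3}\}$ and $\lceil m/2\rceil$ for every fixed $m\ge3$.

## 5. The approximability of MBA3 with depots

In a feasible depot instance, every matching in $E_i$ extends to a perfect matching. For $m=3$, this lets us separate the heavy nodes of the outer levels while also bounding the weight of every matched pair.

**Theorem 9.** *Depot instances of MBA3 admit a polynomial-time $\frac32$-approximation algorithm. Unless $P=NP$, no smaller ratio is possible.*

**Proof.** We may assume that $OPT$ is known, since we can try the costs of all $O(n^3)$ duties and keep the best solution found. As in [3], call a node *heavy* if its weight exceeds $OPT/2$. Call an edge *good* if its two nodes have total weight at most $OPT$. A good edge has at most one heavy node.

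Compute three bipartite matchings, using good edges only:

- $M_0$ assigns the heavy nodes of $V_1\cup V_3$ to distinct nodes of $V_2$;
- $M_1$ assigns the heavy nodes of $V_2$ to distinct nodes of $V_1$;
- $M_2$ assigns the heavy nodes of $V_2$ to distinct nodes of $V_3$.

An optimal solution shows that all three exist.

An edge of $M_0$ has a heavy outer node and a non-heavy middle node. For $M_1$ and $M_2$ the reverse holds. Hence $(M_0\cap E_i)\cup M_i$ is a matching for $i=1,2$. Extend it to a perfect matching of $E_i$. The added edges join non-heavy nodes, so they are good.

Since $M_0$ uses each middle node at most once, every resulting duty has a non-heavy outer node. Its other two nodes form a good edge. Its cost is therefore at most $\frac32 OPT$.

For the lower bound we use 3-colour tomography. The input describes a grid and prescribes numbers $\rho_i^c$ and $\sigma_j^c$ of cells of colour $c\in\{0,1,2\}$ in each row $i$ and each column $j$. The numbers for each row or column sum to its length, and $\sum_i\rho_i^c=\sum_j\sigma_j^c$ for each $c$. Dürr, Guiñez and Matamala [4] proved that it is NP-hard to decide whether such a colouring exists.

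Let $V_2$ consist of the $n$ cells, each with weight 0. Join the cells of row $i$ completely to their own group of nodes in $V_1$, of which $\rho_i^c$ have weight $c$. Join the cells of column $j$ completely to their own group in $V_3$, of which $\sigma_j^c$ have weight $2-c$.

The total weight is $2n$. So a solution has cost at most 2 exactly if every duty has weights $(c,0,2-c)$ for some $c$. Giving the middle cell of that duty colour $c$ yields a valid colouring, and every valid colouring yields such a solution. Thus $OPT=2$ if a colouring exists, and $OPT\ge3$ otherwise. □

## References

[1] P. Carraresi, G. Gallo, A multi-level bottleneck assignment approach to the bus drivers rostering problem, European Journal of Operational Research 16 (1984) 163–173.

[2] T. Dokka, M. Goerigk, The multi-level bottleneck assignment problem: complexity and solution methods, arXiv:1910.12504, 2019.

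[3] T. Dokka, A. Kouvela, F.C.R. Spieksma, Approximating the multi-level bottleneck assignment problem, Operations Research Letters 40 (2012) 282–286.

[4] C. Dürr, F. Guiñez, M. Matamala, Reconstructing 3-colored grids from horizontal and vertical projections is NP-hard, arXiv:0904.3169, 2009.

[5] S. Even, A. Itai, A. Shamir, On the complexity of timetable and multicommodity flow problems, SIAM Journal on Computing 5 (1976) 691–703.

[6] B. Korte, J. Vygen, Combinatorial Optimization: Theory and Algorithms, fifth ed., Springer, 2012.

[7] K. Pieńkosz, K. Kołtyś, Integral flow decomposition with minimum longest path length, European Journal of Operational Research 247 (2015) 414–420.
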